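# Sparse Cyclic Causal Models with Unknown Interventions: Optimal Statistical Rates via Pivoted Pencil Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model with feedback loops and hidden confounders can be identified from several environments in which unknown variables receive extra noise of unknown strength. Estimating it is a nonconvex joint diagonalization problem, and existing theory does not cover sample sizes below the number of variables $d$. We give polynomial-time estimators for models in which each equation involves at most $s$ variables.

Our first estimator uses a large reference sample and $K$ perturbed environments with $n$ observations each. Under a margin condition with parameter $\gamma$, satisfied by separating experiments and by logarithmically many random ones, it recovers every equation with error $O(\gamma^{-1}\sqrt{(s\log d+K)/(nK)})$. This rate is minimax optimal for $\log d\lesssim K\lesssim s\log d$. Our second estimator needs no unperturbed reference and applies to graphs of bounded degree. With a matching lower bound, it shows that a fixed number $K+1\ge3$ of random environments has sample complexity $d^{2/(K-1)}$, up to a logarithmic factor. The main tool is a packing bound for approximate generalized eigenvectors that share a large coordinate.

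## 1 Introduction

Gene perturbation screens, markets under changing volatility, and mixtures of nonstationary signals can all be described by one linear system observed in several environments. In environment $e\in\{0,\ldots,K\}$, where $K\ge2$, the vector $x^e\in\mathbb R^d$ solves
$$
x^e=Bx^e+\zeta^e+\omega^e. \tag{1}
$$
The matrix $B$ of direct effects has zero diagonal, its graph may contain cycles, and $W=I-B$ is invertible. The noise $\zeta^e$ has the same covariance $\Psi$ in every environment. This covariance is arbitrary, which allows hidden confounders. The intervention $\omega^e$ is uncorrelated with $\zeta^e$ and has an unknown diagonal covariance $D_e$. This is the shift intervention model of Rothenhäusler et al. (2015).

Let $\Sigma_e$ be the covariance of $x^e$, let $\Gamma_e=\Sigma_e-\Sigma_0$, and let $w_i$ be the $i$th row of $W$. Since $W\Sigma_eW^T=\Psi+D_e$, the confounding cancels in the differences:
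$$
w_i^T\Gamma_ew_k=\delta_{ie}\,\mathbb 1\{i=k\},\qquad \delta_{ie}=(D_e-D_0)_{ii}. \tag{2}
$$
Rothenhäusler et al. show that $B$ is identified if no two vectors $\delta_i=(\delta_{i1},\ldots,\delta_{iK})$ are proportional and every cycle has a coefficient product below one in magnitude. They estimate it by nonconvex joint diagonalization.

We observe $n$ independent copies of $x^e$ for each $e\ge1$, and $n_0\ge n$ copies of $x^0$. The sample covariances give estimates $\hat\Gamma_e$. Suppose that each $w_i$ has at most $s$ nonzero entries. Can $B$ be recovered in polynomial time when $n\ll d$, and how many samples and environments does this take? To our knowledge, these questions have been open.

Three obstacles stand in the way. The matrices $\hat\Gamma_e$ can be singular and indefinite, and they are inaccurate in spectral norm. A pencil formed from two of the $\Gamma_e$ has $d$ eigenvalues, so most of its eigengaps are far below the noise level. Finally, even with a large eigengap, computing a sparse eigenvector is believed to need about $s^2$ samples in general (Berthet and Rigollet, 2013).

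Our approach uses the fact that the $j$th entry of $w_j$, which we call its pivot, equals one. For a fixed eigenvalue, the approximate eigenvectors with this pivot form a convex set. Approximate eigenvectors with different eigenvalues are nearly orthogonal, and only a bounded number of nearly orthogonal vectors can share a pivot. We can therefore list the possible eigenvalues of $w_j$, one environment at a time, without the list ever growing long. From the lists we construct a combination of environments in which $w_j$ is the leading generalized eigenvector.

For designs with margin $\gamma$, defined in Section 2, and for $n_0\ge nK$, the resulting estimator satisfies
$$
\max_j\|\hat w_j-w_j\|_2\le\frac C\gamma\sqrt{\frac{s\log d+K}{nK}} \tag{3}
$$
with high probability. It runs in polynomial time and requires $n\gtrsim\gamma^{-2}s\log(dK)$. When $K=O(\log d)$ and $\gamma$ is constant, a polynomial-time variant needs only $O(s\log d)$ observations in total. We prove a matching minimax lower bound. For a fixed number of random environments and bounded degree, we show that
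$$
n\gtrsim d^{2/(K-1)}\log d\ \text{ is sufficient},\qquad n\gtrsim d^{2/(K-1)}\ \text{ is necessary}. \tag{4}
$$
Thus three random environments identify the model, but it takes five to learn it from $o(d)$ samples.

The problem is related to two lines of work in matrix computation. The sensitivity of joint diagonalization is governed by the separation of all pairs $\delta_i,\delta_k$ (Afsari, 2008). The exponent in (4) arises because we need separation only for equations that share a variable. Tan et al. (2018) estimate the leading sparse generalized eigenvector of a given pencil, with an initializer that uses order $s^2\log d$ samples. We use their device of measuring the perturbation of a pencil only along sparse directions, without inverting either matrix. In our problem the pencil that isolates $w_j$ is itself unknown.

**Notation:** For $\alpha,t\in\mathbb R^K$, let $\langle\alpha,t\rangle=K^{-1}\sum_{e=1}^K\alpha_et_e$. Let $\Gamma(\alpha)=K^{-1}\sum_{e=1}^K\alpha_e\Gamma_e$ and $\Gamma=\Gamma(\mathbf 1)$, and define $\hat\Gamma(\alpha)$ and $\hat\Gamma$ likewise. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\sigma_{\min}$ is the smallest singular value. We assume $d\ge2$. Unless stated otherwise, the positive constants $C$ and $c$ depend only on the constant $M$ of Assumption 1.

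## 2 Shift Interventions and Their Applications

Suppose that $\Gamma$ is positive definite. This holds if environment $0$ is unperturbed and every variable is perturbed somewhere. Let $\bar\delta_i=\langle\mathbf 1,\delta_i\rangle>0$, and call $\lambda_i=\delta_i/\bar\delta_i$ the *profile* of equation $i$. By (2),
$$
\Gamma_ew_i=\lambda_{ie}\Gamma w_i,\qquad \Gamma(\alpha)w_i=\langle\alpha,\lambda_i\rangle\,\Gamma w_i. \tag{5}
$$
We say that the design has *margin* $\gamma\in(0,1]$ if for each $i$ there is an $\alpha_i^*\in[-1,1]^K$ such that
$$
\langle\alpha_i^*,\lambda_i-\lambda_k\rangle\ge\gamma\qquad\text{for all }k\ne i. \tag{6}
$$
Neither the profiles nor the vectors $\alpha_i^*$ are known to the estimator. We give three examples.

**Example 1. Separating experiments:** Let $D_0=0$. Experiment $e$ perturbs an unknown set $S_e$ of variables, with unknown variances in $[a,1]$. Suppose that, for each ordered pair $i\ne k$, at least a fraction $f$ of the experiments perturb $k$ but not $i$. Taking $\alpha^*_{ie}=-\mathbb 1\{i\notin S_e\}$ gives margin $af$. The pair condition of Hyttinen et al. (2012) is the case $f=1/K$, and it can be met with $K=2\lceil\log_2d\rceil$.

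The closest high-dimensional results use knowledge of the targets. Hütter and Rigollet (2020) study sparse cyclic models under hard interventions on known sets, with homoscedastic Gaussian noise and no confounding. They obtain near-minimax rates with a nonconvex penalized likelihood. The causal Dantzig estimator (Rothenhäusler et al., 2019) allows confounding, and estimates one equation whose response is known not to be intervened on. It finds a sparse approximate null vector of a difference of Gram matrices. Step 3 of Algorithm 1 below is a program of this kind.

**Example 2. Uncontrolled environments:** Let $D_0=0$, and let the diagonal entries of $D_1,\ldots,D_K$ be independent and uniform on $[0,1]$. Take $\alpha^*_{ie}=\operatorname{sign}(\delta_{ie}-1/2)$. For $k\ne i$, the averages $\bar\delta_i$, $\langle\alpha_i^*,\delta_i\rangle$ and $\langle\alpha_i^*,\delta_k\rangle$ have means $1/2$, $1/4$ and $0$. If $K\ge C\log d$, Hoeffding's inequality puts all of them within $0.01$ of their means with probability at least $1-1/d$. The design then has margin $1/4$.

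Lee et al. (2026) give finite-sample guarantees for learning causal representations from few environments, and also recover their graph through a generalized eigenvalue problem. They address an unknown mixing of latent causal variables, whereas we address a sparse graph with more nodes than observations.

**Example 3. Heteroscedastic systems:** Suppose that there is no confounding and that the noise variances change across $K$ regimes. This is (1) with $\Psi=0$ and a fictitious reference $x^0=0$, so no reference data are needed. Here $\Gamma$ is the average covariance.

This model underlies identification through heteroscedasticity (Rigobon, 2003) and the separation of nonstationary sources (Pham and Cardoso, 2001). Bi et al. (2026) reduce the sample complexity of multi-environment independent component analysis from quadratic to linear. Under sparsity, our bounds are logarithmic in the dimension. A different route to cyclic models assumes independent non-Gaussian noise (Lacerda et al., 2008; Oh et al., 2026). We allow the noise to be Gaussian and dependent.

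## 3 Methodology and Algorithm

All of our algorithms use one family of convex sets. Let $M\ge2$ be the constant in Assumption 1 below, and define
$$
\mathcal B=\{y:\|y\|_2\le1,\ \|y\|_1\le\sqrt s\},\qquad \|r\|_*=\max_{y\in\mathcal B}y^Tr,
$$
$$
\mathcal Y_j=\{y\in M\mathcal B:\ y_j=1,\ \|y\|_\infty\le1\},\qquad
\mathcal N_j(H,\eta)=\{y\in\mathcal Y_j:\ \|Hy\|_*\le3M^4\eta\}.
$$
The set $\mathcal N_j(H,\eta)$ consists of approximate null vectors of $H$ with pivot $j$. By duality, $\|r\|_*=\min_{r'}\{\|r-r'\|_2+\sqrt s\|r'\|_\infty\}$, so this set is described by second-order cone constraints. As usual, we count such programs as solvable in polynomial time and ignore numerical error.

Let $\mathcal T(\eta)$ be an evenly spaced $\eta$-net of $[-M^3,M^3]$. We use two tolerances, one for a single environment and one for pooled data:
$$
\epsilon=C_0\sqrt{\frac{s\log(dK)}n},\qquad
\bar\epsilon=C_0\sqrt{\frac{s\log d+K}{nK}+\frac{s\log d}{n_0}}. \tag{7}
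$$
Here $C_0$ is a large absolute multiple of $M^2$. Note that $\bar\epsilon\le2\epsilon$.

### 3.1 Pivoted Pencil Search

Algorithm 1 takes, for each $j$, a finite list $\mathcal L_j\subset\mathbb R^K$ of candidates for the profile $\lambda_j$. The lists may contain spurious entries. The algorithm first finds a combination of environments that separates a candidate for $j$ from all candidates for the other equations. It then estimates the leading eigenvalue and eigenvector of the combined pencil.

> **Algorithm 1: Pivoted Pencil Search**
>
> **Input:** $\hat\Gamma_1,\ldots,\hat\Gamma_K$ and lists $\mathcal L_1,\ldots,\mathcal L_d$. For each $j$:
>
> 1. Choose $(t,\alpha)\in\mathcal L_j\times[-1,1]^K$ to maximize $\min\{\langle\alpha,t-t'\rangle:t'\in\mathcal L_l,\ l\ne j\}$.
> 2. Let $\hat\mu$ be the largest $\mu\in\mathcal T(\bar\epsilon)$ for which $\mathcal N_j(\hat\Gamma(\alpha)-\mu\hat\Gamma,\bar\epsilon)$ is nonempty.
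> 3. Let $\hat w_j$ minimize $\|y\|_1$ over $\mathcal N_j(\hat\Gamma(\alpha)-\hat\mu\hat\Gamma,\,5M^5\bar\epsilon)$.
>
> **Output:** $\hat B=I-(\hat w_1,\ldots,\hat w_d)^T$.

Step 1 solves one linear program for each element of $\mathcal L_j$.

### 3.2 A Convex Approach to Obtain the Lists

A grid over all profiles has size exponential in $K$. Algorithm 2 instead extends partial profiles one coordinate at a time and discards those that no vector can realize.

> **Algorithm 2: Profile Search for Pivot $j$**
>
> **Input:** $\hat\Gamma_1,\ldots,\hat\Gamma_K$.
>
> 1. For each $e$, find all $\mu\in\mathcal T(\epsilon)$ for which $\mathcal N_{e,\mu}=\mathcal N_j(\hat\Gamma_e-\mu\hat\Gamma,\epsilon)$ is nonempty.
> 2. For each $e$, sort these values and split them into clusters at every gap larger than $g=20M^6\epsilon$. For a cluster $J$, let $\mathcal H_{e,J}=\operatorname{conv}\bigcup_{\mu\in J}\mathcal N_{e,\mu}$.
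> 3. Call a sequence of clusters $(J_1,\ldots,J_m)$ *alive* if $\bigcap_{e\le m}\mathcal H_{e,J_e}\ne\emptyset$. For $m=1,\ldots,K$, find all alive sequences of length $m$ by extending those of length $m-1$.
>
> **Output:** $\mathcal L_j=\{(\min J_1,\ldots,\min J_K):(J_1,\ldots,J_K)\text{ is alive}\}$.

Membership in $\mathcal H_{e,J}$ means that $y=\sum_{\mu\in J}y^\mu$ with $y^\mu\in p_\mu\mathcal N_{e,\mu}$ for some probability vector $p$. This is again a system of second-order cone constraints. Taking the convex hull lets a whole cluster be treated as one branch, while different branches remain nearly orthogonal.

Searching over prefixes and bounding their number by orthogonality is the idea of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Step 1 of Algorithm 1 is related to the search for robust extreme points in Arora et al. (2012).

When $K$ is small, we can instead use *exhaustive search* at a resolution $\eta$. It puts in $\mathcal L_j$ every $t\in\mathcal T(\eta)^K$ such that
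$$
\bigcap_{\alpha\in\{\pm1\}^K}\mathcal N_j\big(\hat\Gamma(\alpha)-\langle\alpha,t\rangle\hat\Gamma,\ \eta\big)\ne\emptyset. \tag{8}
$$
This requires only the pooled estimates to be accurate.

### 3.3 Random Pencils for General Designs

With few environments, most profiles may lie in the convex hull of the others, and then (6) fails. Without an unperturbed reference, $\Gamma$ may also be indefinite. Algorithm 3 covers both cases. It uses two random combinations of the matrices, as in Jennrich's algorithm (Leurgans et al., 1993).

> **Algorithm 3: Random Pencil Search**
>
> **Input:** $\hat\Gamma_1,\ldots,\hat\Gamma_K$ and an evenly spaced $\epsilon$-net $Z$ of the unit circle. Repeat the following $2\lceil C\log d\rceil+1$ times:
>
> 1. Draw a standard Gaussian $G\in\mathbb R^{K\times2}$, and let $\alpha(z)=\sqrt K\,Gz/\|G\|_F$.
> 2. For each $j$, let $\mathcal U_j=\bigcup_{z\in Z}\mathcal N_j(\hat\Gamma(\alpha(z)),\epsilon)$.
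> 3. For each $j$ and $l$, record an element of $\{y_l:y\in\mathcal U_j\}$ of least magnitude.
>
> **Output:** $\hat B=I-\hat W$, where $\hat W_{jl}$ is the median of the values recorded for $(j,l)$.

## 4 Theoretical Results

We begin with the conditions on the model.

**Assumption 1.** For a known $M\ge2$:

(i) each $w_i$ has at most $s$ nonzero entries, $\|w_i\|_2\le M$, and $\|B\|_{\max}\le1-1/M$;

(ii) each $x^e$ has mean zero, and $\mathbb E\exp\{(v^Tx^e)^2/M^2\}\le2$ for every unit vector $v$.

Equation (2) determines the rows of $W$ at best up to order and scale, so some condition must match equations to variables. The bound on $\|B\|_{\max}$ does this. It implies the cycle-product condition of Rothenhäusler et al. (2015), and it is weaker than the corresponding bound on $\|B\|_2$.

**Assumption 2.** We have $\Gamma\succeq I/M$, and the design has margin $\gamma$.

The first part holds whenever $\min_i\bar\delta_i\ge\|W\|_2^2/M$. Neither assumption restricts the number of children of a variable, or the rank or sparsity of $\Psi$. Our main result follows.

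**Theorem 1.** *Let Assumptions 1 and 2 hold. There are constants $c$ and $C$, with $1/c$ and $C$ polynomial in $M$, for which the following is true. Suppose that either*

(a) *$\epsilon\le c\gamma$, and the lists come from Algorithm 2; or*

(b) *$\bar\epsilon\le c\gamma$, and the lists come from exhaustive search with $\eta=c\gamma$.*

*Then, with probability at least $1-1/d$, the output of Algorithm 1 satisfies*
$$
\max_j\|\hat w_j-w_j\|_2\le\frac C\gamma\sqrt{\frac{s\log d+K}{nK}+\frac{s\log d}{n_0}}. \tag{9}
$$
*In case (a), the running time is polynomial in $(d,K,n,n_0,M)$, and $\gamma$ need not be known. In case (b), the running time has an additional factor $(C/\gamma)^{O(K)}$.*

If all nonzero effects exceed twice the bound in (9) in magnitude, thresholding $\hat B$ recovers the graph. The next corollary is immediate from case (b).

**Corollary 1.** *Let Assumptions 1 and 2 hold with constant $M$ and $\gamma$, and let $K=O(\log d)$, as is possible in Example 2. For any $\beta\in(0,1]$, all equations can be estimated to $\ell_2$ error $\beta$, in polynomial time and with probability at least $1-1/d$, from $O(\beta^{-2}s\log d)$ observations in total.*

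### 4.1 Theoretical Results for the Lists

For a matrix $E$, let $\rho(E)=\max_{y,y'\in\mathcal B}|y^TEy'|$. Lemma 1 in Appendix A shows that the following events have high probability:
$$
\mathcal E=\Big\{\max_e\rho(\hat\Gamma_e-\Gamma_e)\le\epsilon\Big\},\qquad
\bar{\mathcal E}=\Big\{\max_{\alpha\in[-1,1]^K}\rho\big(\hat\Gamma(\alpha)-\Gamma(\alpha)\big)\le\bar\epsilon\Big\}.
$$
We call the lists *$\nu$-valid* if two conditions hold for every $j$.

**(V1)** Some $t\in\mathcal L_j$ satisfies $\|t-\lambda_j\|_\infty\le\nu$.

**(V2)** Every $t\in\mathcal L_j$ has a witness $y\in\mathcal Y_j$ such that $\|(\Gamma(\alpha)-\langle\alpha,t\rangle\Gamma)y\|_*\le\nu$ for all $\alpha\in[-1,1]^K$.

**Proposition 1.** *Let Assumption 1 hold, and let $\Gamma\succeq I/M$.*

(a) *On $\mathcal E$, Algorithm 2 has at most $2M^5$ clusters in each environment and at most $2M^5$ alive sequences of each length. Its lists are $85M^{14}\epsilon$-valid.*

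(b) *On $\bar{\mathcal E}$, exhaustive search with $\eta\ge\bar\epsilon$ gives $5M^4\eta$-valid lists.*

The proposition uses no eigengap or margin. In part (a), the size of the lists does not depend on $d$, $s$ or $K$.

### 4.2 Applications to Few Environments

We now drop Assumption 2. Two distinct equations *overlap* if they involve a common variable.

**Theorem 2.** *Let Assumption 1 hold, and let each column of $W$ also have at most $s$ nonzero entries. Suppose that, for some $\Delta\in(0,1]$, the $K\times2$ matrix $[\delta_i,\delta_k]$ has $\sigma_{\min}\ge\Delta$ whenever $i$ and $k$ overlap. If $Ks^3\epsilon\le c\Delta$, then with probability at least $1-1/d$, Algorithm 3 returns in polynomial time a matrix $\hat B$ with*
$$
\operatorname{supp}(\hat B)\subseteq\operatorname{supp}(B),\qquad \|\hat B-B\|_{\max}\le CKs^3\epsilon/\Delta.
$$

The condition on $\Delta$ is a quantitative form of the identifiability condition of Rothenhäusler et al. (2015). It is imposed on at most $ds^2$ pairs, which gives the following bound.

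**Corollary 2.** *Fix $K\ge2$, $s$ and $M$, and let $W$ have $s$-sparse rows and columns. Let the diagonal entries of $D_0,\ldots,D_K$ be independent and uniform on $[0,1]$, and suppose that Assumption 1 holds for every realization. There is a constant $C'=C'(K,s,M)$ such that, for $\beta\in(0,1]$ and*
$$
n\ge C'\beta^{-2}d^{2/(K-1)}\log d,
$$
*Algorithm 3 achieves $\|\hat B-B\|_{\max}\le\beta$ with probability at least $0.95-1/d$.*

### 4.3 Minimax Lower Bounds

The next theorem applies to all estimators and to any reference sample size $n_0$.

**Theorem 3.**

(a) *There are absolute constants $C,c>0$ with the following property. Let $d\ge C$, $2\le s\le\sqrt d$ and $\gamma\le1/2$, and let $K\ge C\log d$ be even. For every estimator there is a Gaussian model satisfying Assumptions 1 and 2 with $M=4$ in which, with probability at least $1/2$,*
$$
\max_j\|\hat w_j-w_j\|_2\ge c\min\Big\{1,\ \frac1\gamma\sqrt{\frac{s\log d}{nK}}\Big\}.
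$$

(b) *For each $K\ge2$ there are $\beta_K,c_K>0$ with the following property. If $n\le c_Kd^{2/(K-1)}$, then for every estimator there is a Gaussian model as in Corollary 2, with $s=2$ and $M=4$, in which $\|\hat B-B\|_{\max}\ge\beta_K$ with probability at least $1/2$.*

Part (a) shows that (9) is optimal in $s$, $d$, $n$, $K$ and $\gamma$ in the stated range, provided that $n_0\ge nK$ and $K\lesssim s\log d$. Part (b) and Corollary 2 together give (4).

## 5 Discussion

We have shown that sparse linear causal models with cycles, hidden confounders and unknown shift interventions can be learned in polynomial time in high dimensions. Under the margin condition, the sample size is linear in the sparsity. The quadratic cost familiar from sparse eigenvalue problems does not appear, because each equation has a known large coordinate.

Some gaps remain. Theorem 2 needs order $K^2s^7\Delta^{-2}\log(dK)$ samples per environment, and we do not claim that its powers of $s$ and $K$ are optimal. The two bounds in (4) differ by a factor of $\log d$. When $K$ is much larger than $\log d$, our polynomial-time guarantee needs up to $K$ times as many observations as exhaustive search before (9) applies. Finally, we have not optimized the constants or evaluated the algorithms numerically.

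## Appendix A: Proof of Theorem 1

We show that Step 1 of Algorithm 1 creates an eigengap, that Step 2 locates the leading eigenvalue, and that Step 3 recovers its eigenvector.

The rows of $W$ form a basis. For $y=\sum_k\theta_kw_k$, equation (2) gives
$$
w_k^T\Gamma(\alpha)y=\langle\alpha,\delta_k\rangle\theta_k,\qquad y^T\Gamma(\alpha)y=\sum_k\langle\alpha,\delta_k\rangle\theta_k^2. \tag{10}
$$
Assumption 1 gives $w_j\in\mathcal Y_j$ and $0\preceq\Sigma_e\preceq M^2I$, so $\|\Gamma_e\|_2\le M^2$. If $\Gamma\succeq I/M$, then also
$$
1/M\le y^T\Gamma y\le M^4\ \text{ for }y\in\mathcal Y_j,\qquad \bar\delta_j\ge1/M,\qquad \|\lambda_j\|_\infty\le M^3. \tag{11}
$$

We need four lemmas, which are proved in Appendix D. The first controls the sampling error.

**Lemma 1.** *Under Assumption 1, $\mathbb P(\mathcal E)\ge1-d^{-2}$ if $\epsilon\le1$, and $\mathbb P(\bar{\mathcal E})\ge1-d^{-2}$ if $\bar\epsilon\le1$.*

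The second relates the sets $\mathcal N_j$ to the population pencil.

**Lemma 2.** *Suppose that $Hw_j=\mu^*\Gamma w_j$, $\rho(\hat H-H)\le\eta$, $\rho(\hat\Gamma-\Gamma)\le\eta$ and $|\mu|\le M^3$. Let $\mathcal N=\mathcal N_j(\hat H-\mu\hat\Gamma,\eta)$.*

(i) *If $|\mu-\mu^*|\le M\eta$, then $w_j\in\mathcal N$.*

(ii) *Every $y\in\mathcal N$ satisfies $\|(H-\mu\Gamma)y\|_*\le5M^4\eta$.*

The third says that a vector with pivot $l$ cannot be close to a multiple of a different row.

**Lemma 3.** *Let $y\in\mathcal Y_l$ and $\theta\in\mathbb R$. If $|y_m-\theta W_{km}|\le1/(2M)$ for $m\in\{k,l\}$, then $k=l$.*

The last shows that spurious list entries do not mislead Step 1.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let the lists be $\nu$-valid with $\nu\le\gamma/(12M^9)$. Then the vector $\alpha$ chosen for pivot $j$ satisfies $\langle\alpha,\lambda_j-\lambda_k\rangle\ge\gamma/4$ for all $k\ne j$.*

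We work on $\mathcal E\cap\bar{\mathcal E}$ in case (a) and on $\bar{\mathcal E}$ in case (b). By Lemma 1, each has probability at least $1-1/d$. For small $c$, Proposition 1 shows that Lemma 4 applies.

Fix $j$, and let $H=\Gamma(\alpha)$ and $\mu^*=\langle\alpha,\lambda_j\rangle$. The event $\bar{\mathcal E}$ is uniform in $\alpha$, so Lemma 2 applies to $H$ with any $\eta\ge\bar\epsilon$, although $\alpha$ depends on the data. By (10) and Lemma 4, every $y=\sum_k\theta_kw_k$ satisfies
$$
y^T(\mu^*\Gamma-H)y\ge\frac\gamma4\sum_{k\ne j}\bar\delta_k\theta_k^2\ge\frac\gamma{4M}\|y-\theta_jw_j\|_2^2. \tag{12}
$$

**The eigenvalue.** By Lemma 2(i), the grid point nearest $\mu^*$ is feasible in Step 2. Hence $\hat\mu\ge\mu^*-\bar\epsilon$. Let $y$ be feasible at $\hat\mu$. Lemma 2(ii) and (12) give
$$
(\hat\mu-\mu^*)\,y^T\Gamma y\le y^T(\hat\mu\Gamma-H)y\le5M^5\bar\epsilon.
$$
By (11), it follows that $|\hat\mu-\mu^*|\le5M^6\bar\epsilon$.

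**The eigenvector.** Let $\eta=5M^5\bar\epsilon$, so that $|\hat\mu-\mu^*|\le M\eta$. By Lemma 2(i), $w_j$ is feasible in Step 3. By Lemma 2(ii),
$$
\|(\mu^*\Gamma-H)\hat w_j\|_*\le5M^4\eta+M\eta\,\|\Gamma\hat w_j\|_2\le6M^4\eta.
$$
Put $h=\hat w_j-w_j=\sum_k\theta_kw_k$. Since $\|\hat w_j\|_1\le\|w_j\|_1$ and $w_j$ is $s$-sparse, we have $\|h\|_1\le2\sqrt s\|h\|_2$. Thus $h\in2\|h\|_2\,\mathcal B$.

Since $h_j=0$, the $j$th entry of $h-\theta_jw_j$ is $-\theta_j$. Therefore $|\theta_j|\le\|h-\theta_jw_j\|_2$ and $\|h\|_2\le(1+M)\|h-\theta_jw_j\|_2$. Using (12) and $(\mu^*\Gamma-H)w_j=0$, we obtain
$$
\frac{\gamma\|h\|_2^2}{4M(1+M)^2}\le h^T(\mu^*\Gamma-H)h=h^T(\mu^*\Gamma-H)\hat w_j\le12M^4\eta\,\|h\|_2.
$$
Hence $\|h\|_2\le C\bar\epsilon/\gamma$, which is (9).

**Running time.** The grids $\mathcal T(\epsilon)$ and $\mathcal T(\bar\epsilon)$ have polynomial size. By Proposition 1, Step 3 of Algorithm 2 solves at most $4M^{10}K$ programs of polynomial size for each pivot. The algorithm may be stopped if this count is exceeded, which happens only outside $\mathcal E$. Exhaustive search examines $(C/\gamma)^K$ grid points, each with $2^K$ residual constraints. These counts give the stated running times. ∎

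## Appendix B: Proofs of Theorem 2 and Corollary 2

### B.1 Proof of Theorem 2

Work on $\mathcal E$, and fix $j$ and one repetition. The map $z\mapsto\alpha(z)$ is linear, and $K^{-1}\|\alpha(z)\|_1\le\|z\|_2$.

**The true row is feasible.** There is a unit vector $z^*\in\mathbb R^2$ with $\langle\alpha(z^*),\delta_j\rangle=0$. By (10), $\Gamma(\alpha(z^*))w_j=0$. For $z\in Z$ within $\epsilon$ of $z^*$,
$$
\|\hat\Gamma(\alpha(z))w_j\|_*\le M\epsilon+M^3\epsilon.
$$
Hence $w_j\in\mathcal U_j$. In particular, the recorded value is zero whenever $W_{jl}=0$.

**Nearby equations are separated.** Let $R_l=\{k:W_{kl}\ne0\}$, which contains $l$. Consider the following pairs of distinct indices:

1. pairs within $R_j$;
2. pairs $(k,k')$ with $k\in R_j$ and $k'\in R_k$;
3. pairs $(j,k')$ with $k'\in R_l$ for some $l\in\operatorname{supp}(w_j)$.

There are at most $3s^2$ of these, and each consists of overlapping equations. For such a pair $(i,k)$, we have $\sigma_{\min}([\delta_i,\delta_k]^TG)\ge\Delta\,\sigma_{\min}(G')$, where $G'$ is a $2\times2$ standard Gaussian matrix.

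The distance from either column of $G'$ to the span of the other is distributed as $|N(0,1)|$. The smaller of the two distances is at most $\sqrt2\,\sigma_{\min}(G')$. Hence $\mathbb P(\sigma_{\min}(G')\le u)\le3u$. Also, $\mathbb P(\|G\|_F^2>16K)\le1/8$ by Markov's inequality. Take $u=1/(72s^2)$. With probability at least $3/4$, all the listed pairs and all unit vectors $z$ satisfy
$$
\max\{|\langle\alpha(z),\delta_i\rangle|,\ |\langle\alpha(z),\delta_k\rangle|\}\ge\frac{\Delta}{410Ks^2}. \tag{13}
$$

**Every feasible vector agrees with $w_j$ on its support.** Assume (13). Let $y=\sum_k\theta_kw_k\in\mathcal U_j$ be feasible at $z$. By (10), for every $k$,
$$
|\langle\alpha(z),\delta_k\rangle\theta_k|\le3M^5\epsilon+M^2\epsilon\le4M^5\epsilon.
$$
Each listed pair therefore has $\min\{|\theta_i|,|\theta_k|\}\le\xi$, where $\xi=1640M^5Ks^2\epsilon/\Delta$. For small $c$, we have $s\xi\le1/(2M)$.

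Since $1=y_j=\sum_{k\in R_j}W_{kj}\theta_k$ and $|W_{kj}|\le1$, some $k\in R_j$ has $|\theta_k|\ge1/s>\xi$. Pairs of the first kind give $|y_j-\theta_kW_{kj}|\le s\xi$. Pairs of the second kind give $|y_k-\theta_k|\le s\xi$. By Lemma 3, $k=j$, and so $|\theta_j-1|\le s\xi$. Pairs of the third kind then give
$$
|y_l-W_{jl}|\le2s\xi\qquad\text{for all }l\in\operatorname{supp}(w_j).
$$

By Hoeffding's inequality and a union bound, with probability at least $1-d^{-2}$, condition (13) holds in more than half of the repetitions for every $j$. The medians then satisfy the same error bound and have no false nonzero entries. Each repetition solves $d^2|Z|$ convex programs. ∎

### B.2 Proof of Corollary 2

The vectors $\delta_i\in[-1,1]^K$ are independent, with densities bounded by one. For a fixed unit vector $z$, the density of $z_1\delta_i+z_2\delta_k$ is therefore at most $2^{K/2}$.

If $\sigma_{\min}([\delta_i,\delta_k])\le\Delta$, then $\|z_1\delta_i+z_2\delta_k\|_2\le(1+\sqrt{2K})\Delta$ for some $z$ in a fixed $\Delta$-net of the circle. The net has $O(1/\Delta)$ points, so this event has probability at most $C_K\Delta^{K-1}$.

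There are at most $ds^2$ overlapping pairs. With probability at least $0.95$, Theorem 2 thus applies with $\Delta=c_K(ds^2)^{-1/(K-1)}$. Substituting this value and (7) proves the claim. ∎

## Appendix C: Proof of Theorem 3

Both parts use a standard bound. If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$, then the Kullback–Leibler divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is $O(\|\Sigma-\Sigma'\|_F^2)$.

### C.1 Part (a)

Choose $\sigma_1,\ldots,\sigma_d\in\{\pm1\}^K$ with $\langle\mathbf 1,\sigma_i\rangle=0$ and $\langle\sigma_i,\sigma_k\rangle\le1/2$ for $i\ne k$. Such vectors exist by Hoeffding's inequality: draw the first half of each at random and append its negative. Let $P_e=\operatorname{diag}(\sigma_{1e},\ldots,\sigma_{de})$.

Let $\mathbf e_1$ be the first coordinate vector, and let $\varphi\le1/4$. For an $(s-1)$-sparse unit vector $u$ with $u_1=0$, let $O_u$ be the rotation in the plane of $\mathbf e_1$ and $u$ whose first row is $\cos\varphi\,\mathbf e_1+\sin\varphi\,u$. Let $V$ be the diagonal matrix that gives $VO_u$ a unit diagonal, and set
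$$
W=VO_u,\qquad \Psi=V^2,\qquad D_0=0,\qquad D_e=V^2(I+2\gamma P_e).
$$
Then
$$
\Sigma_0=I,\qquad \Sigma_e=2I+2\gamma O_u^TP_eO_u,\qquad \Gamma=I,\qquad \lambda_i=\mathbf 1+2\gamma\sigma_i.
$$
Condition (6) holds with $\alpha_i^*=\sigma_i$. The rows of $W$ are $s$-sparse, and $\|O_u-I\|_2\le1/4$. Both assumptions therefore hold with $M=4$. The first row of $W$ is $\mathbf e_1+\tan\varphi\,u$.

By the sparse Varshamov–Gilbert bound, there are at least $\exp(cs\log d)$ such vectors $u$ at pairwise distance at least $1/2$. Since $\|O_u-I\|_F\le\sqrt2\varphi$, the divergence between the full data sets of any two of these models is at most $CnK\gamma^2\varphi^2$. The reference sample contributes nothing. Fano's inequality, with $\varphi=c'\min\{1,\gamma^{-1}\sqrt{s\log d/(nK)}\}$ for a small absolute $c'$, completes the proof. ∎

### C.2 Part (b)

Constants in this proof depend only on $K$. First take $d=2$, with
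$$
W=\begin{pmatrix}1&-b_1\\-b_2&1\end{pmatrix},\qquad D_e=\operatorname{diag}(u_e,v_e).
$$
Give $\vartheta=(b_1,b_2,\Psi,u,v)$ the uniform prior on the open box
$$
|b_1|,|b_2|<1/4,\qquad \|\Psi-I\|_{\max}<1/4,\qquad u_e,v_e\in(0,1),
$$
with $\Psi$ symmetric. Assumption 1 holds on this box with $M=4$, and the covariances are uniformly positive definite. The shifts have the law in Corollary 2 and are independent of $(B,\Psi)$.

**A transformation of the parameters.** Fix a point of the box with $u=v$ and $u_1\ne u_0$. Let $U$ be a small ball around it whose closure lies in the box and avoids $u_1=u_0$. On $U$, define
$$
r=\frac{v_1-v_0}{u_1-u_0},\qquad Q=\begin{pmatrix}1&-\varphi\\ \varphi r&1\end{pmatrix}.
$$
Direct multiplication gives
$$
Q\operatorname{diag}(1,r)Q^T=(1+\varphi^2r)\operatorname{diag}(1,r). \tag{14}
$$
Let $V$ be the diagonal matrix that gives $VQW$ a unit diagonal. Define $\vartheta'=T_\varphi(\vartheta)$ by
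$$
W'=VQW,\qquad D_e'=(1+\varphi^2r)V^2D_e,\qquad \Psi'=VQ(\Psi+D_0)Q^TV-D_0'.
$$
This map is smooth in $(\varphi,\vartheta)$, and $T_0$ is the identity. We can therefore fix a small $\varphi>0$ such that $T_\varphi$ maps $U$ injectively into the box with Jacobian determinant at least $1/2$. Moreover,
$$
b_1'-b_1=\frac{\varphi(1-b_1b_2)}{1+\varphi b_2}\ge\frac\varphi2.
$$

**Parameters that are hard to distinguish.** For $\chi\le1$, let $U_\chi$ be the subset of $U$ on which
$$
|v_e-v_0-r(u_e-u_0)|\le\chi\qquad\text{for }e=2,\ldots,K.
$$
Integrating first over $v_2,\ldots,v_K$ shows that its prior mass is at least $c\chi^{K-1}$. By construction, $\Sigma_0'=\Sigma_0$ and
$$
\Gamma_e'=(1+\varphi^2r)\,W^{-1}Q^{-1}(D_e-D_0)Q^{-T}W^{-T}.
$$
On $U_\chi$, each $D_e-D_0$ is within $\chi$ of a multiple of $\operatorname{diag}(1,r)$. Hence (14) gives $\|\Sigma_e'-\Sigma_e\|_F\le C\chi$. Take $\chi=c/\sqrt n$. By Pinsker's inequality, the laws of the data under $\vartheta$ and $\vartheta'$ are within $1/2$ in total variation.

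Let $\beta_K=\varphi/4$. For any estimator, let $q(\vartheta)=\mathbb P_\vartheta(|\hat b_1-b_1|\ge\beta_K)$. Then $q(\vartheta)+q(T_\varphi\vartheta)\ge1/2$ on $U_\chi$. Integrating over $U_\chi$ and changing variables gives $3\,\mathbb Eq\ge\mathbb P(U_\chi)/2$. The Bayes error probability is therefore at least $cn^{-(K-1)/2}$.

**Many blocks.** Take $\lfloor d/2\rfloor$ independent copies of this construction, with an isolated variable if $d$ is odd. The posterior factorizes over blocks. The probability that an estimator is within $\beta_K$ on every block is thus at most
$$
\big(1-cn^{-(K-1)/2}\big)^{\lfloor d/2\rfloor}.
$$
This is at most $1/2$ when $n\le c_Kd^{2/(K-1)}$. Averaging over $(B,\Psi)$ gives a fixed pair for which the failure probability is at least $1/2$. ∎

## Appendix D: Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

The set $\mathcal B$ lies in twice the convex hull of the $s$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1). Take a $1/4$-net of the unit sphere on each support of size $s$. The union $\mathcal S$ of these nets has at most $(9d)^s$ points, and
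$$
\rho(E)\le8\max_{y,y'\in\mathcal S}|y^TEy'|.
$$
For unit vectors $y,y'$, the product $(y^Tx^e)(y'^Tx^e)$ has sub-exponential norm at most $M^2$. Consider an average of $m$ independent centered variables of this form, with arbitrary fixed signs. For $u\le m$, Bernstein's inequality bounds its magnitude by $O(M^2\sqrt{u/m})$ with probability at least $1-2\exp(-u)$.

For $\mathcal E$, apply this to each $\hat\Sigma_e-\Sigma_e$ with $u$ of order $s\log(dK)$, and take a union bound. For $\bar{\mathcal E}$, convexity reduces the maximum to $\alpha\in\{\pm1\}^K$. Write
$$
\hat\Gamma(\alpha)-\Gamma(\alpha)=\frac1K\sum_{e=1}^K\alpha_e(\hat\Sigma_e-\Sigma_e)-\langle\alpha,\mathbf 1\rangle(\hat\Sigma_0-\Sigma_0).
$$
For the first term, use $m=nK$ and $u$ of order $s\log d+K$. For the second, use $m=n_0$ and $u$ of order $s\log d$. The conditions $\epsilon\le1$ and $\bar\epsilon\le1$ ensure that $u\le m$ in the respective cases. ∎

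### D.2 Proof of Lemma 2

For $y\in\mathcal Y_j$, the vectors $(\hat H-\mu\hat\Gamma)y$ and $(H-\mu\Gamma)y$ differ in $\|\cdot\|_*$ by at most $M(1+M^3)\eta\le2M^4\eta$. This proves (ii). Part (i) follows because
$$
\|(H-\mu\Gamma)w_j\|_*\le|\mu-\mu^*|\,\|\Gamma w_j\|_2\le M^4\eta.\qquad∎
$$

### D.3 Proof of Lemma 3

Since $W_{kk}=1$ and $|y_k|\le1$, we have $|\theta|\le1+1/(2M)$. If $k\ne l$, then
$$
1=y_l\le\Big(1-\frac1M\Big)\Big(1+\frac1{2M}\Big)+\frac1{2M}=1-\frac1{2M^2},
$$
which is impossible. ∎

### D.4 Proof of Lemma 4

Let $t$ belong to any list, with witness $y=\sum_k\theta_kw_k$. Define
$$
\pi_k=\frac{\bar\delta_k\theta_k^2}{y^T\Gamma y},\qquad p=\sum_k\pi_k\lambda_k.
$$
By (10), $\pi$ is a probability vector. Testing (V2) against $y/M\in\mathcal B$ and using (11) gives
$$
|\langle a,p-t\rangle|\le M^2\nu\qquad\text{for all }a\in[-1,1]^K. \tag{15}
$$

**Other pivots put little weight on equation $j$.** Suppose that $t\in\mathcal L_l$ and $\pi_j\ge1/2$. By (11),
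$$
(\bar\delta_j\theta_j)^2=\bar\delta_j\pi_j\,y^T\Gamma y\ge1/(2M^2).
$$
Testing (V2) against $w_j/M$ gives $|\langle\alpha_j^*,\lambda_j-t\rangle|\,\bar\delta_j|\theta_j|\le M\nu$. Hence $|\langle\alpha_j^*,\lambda_j-t\rangle|\le2M^2\nu$. Together with (6) and (15), this yields
$$
\gamma(1-\pi_j)\le\langle\alpha_j^*,\lambda_j-p\rangle\le3M^2\nu.
$$
Consequently,
$$
\|y-\theta_jw_j\|_2^2\le M(1-\pi_j)\,y^T\Gamma y\le3M^7\nu/\gamma\le(2M)^{-2}.
$$
Lemma 3 now gives $l=j$.

**The optimal value in Step 1 is large.** Every $t'\in\mathcal L_l$ with $l\ne j$ therefore has a witness with $\pi_j<1/2$. By (6) and (15),
$$
\langle\alpha_j^*,\lambda_j-t'\rangle\ge\gamma/2-M^2\nu.
$$
Pairing $\alpha_j^*$ with the element of $\mathcal L_j$ given by (V1) shows that the optimal value is at least $\gamma/2-2M^2\nu$.

**Every optimizer separates $\lambda_j$.** Let $(t,\alpha)$ be optimal, and let $p$ correspond to a witness of $t$. By (15), and by (V1) for each list $\mathcal L_k$,
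$$
\langle\alpha,p-\lambda_k\rangle\ge\gamma/2-4M^2\nu\ge\gamma/4\qquad\text{for all }k\ne j.
$$
Since $p$ is a convex combination of the profiles, some index $k$ has $\langle\alpha,\lambda_k\rangle\ge\langle\alpha,p\rangle$. By the last display, this index is $j$. Replacing $p$ with $\lambda_j$ in that display proves the lemma. ∎

## Appendix E: Proof of Proposition 1

We start with part (a). On $\mathcal E$, averaging gives $\rho(\hat\Gamma-\Gamma)\le\epsilon$. Hence Lemma 2 applies with $H=\Gamma_e$ and $\eta=\epsilon$. Put $L=2M^5$.

**A packing bound.** Suppose that $y^1,\ldots,y^m\in\mathcal Y_j$ satisfy $(y^a)^T\Gamma y^b\le1/(2M)$ for all $a\ne b$. Their average $\bar y$ lies in $\mathcal Y_j$. By (11),
$$
\frac1M\le\bar y^T\Gamma\bar y\le\frac{M^4}m+\frac1{2M}.
$$
Thus $m\le L$.

**Separated eigenvalues give nearly orthogonal vectors.** Let $y\in\mathcal N_{e,\mu}$ and $y'\in\mathcal N_{e,\mu'}$. By symmetry of $\Gamma_e$ and Lemma 2(ii),
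$$
|\mu-\mu'|\,|y^T\Gamma y'|=\big|y^T(\Gamma_e-\mu'\Gamma)y'-y'^T(\Gamma_e-\mu\Gamma)y\big|\le10M^5\epsilon.
$$
If $|\mu-\mu'|>g$, it follows that
$$
|y^T\Gamma y'|\le1/(2M). \tag{16}
$$
By the packing bound, each environment has at most $L$ feasible values at pairwise distances greater than $g$. In particular, it has at most $L$ clusters.

Each cluster has diameter at most $2Lg$. To see this, start at its smallest point and repeatedly move to the first point more than $g$ away. Each move has length at most $2g$, at most $L$ points are visited, and the last one is within $g$ of the largest point.

**Few sequences are alive.** By bilinearity, (16) extends to $y\in\mathcal H_{e,J}$ and $y'\in\mathcal H_{e,J'}$ for distinct clusters $J$ and $J'$. For each alive sequence of a given length, choose a point in its intersection. Two distinct sequences differ in some environment, so their points satisfy (16). The packing bound leaves at most $L$ sequences.

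**The lists are valid.** For each $e$, let $J_e$ be the cluster containing the grid point nearest $\lambda_{je}$. By Lemma 2(i), this point is feasible and $w_j\in\mathcal H_{e,J_e}$. The sequence $(J_1,\ldots,J_K)$ is therefore alive. Its list entry is within $\epsilon+2Lg\le85M^{14}\epsilon$ of $\lambda_j$ in every coordinate, which proves (V1).

Now take any alive sequence of length $K$, with list entry $t$ and a point $y$ in its intersection. For $\mu\in J_e$ and $y'\in\mathcal N_{e,\mu}$, Lemma 2(ii) gives
$$
\|(\Gamma_e-t_e\Gamma)y'\|_*\le5M^4\epsilon+2LgM^3\le85M^{14}\epsilon.
$$
By convexity, $y$ satisfies the same bound for every $e$. Summing with weights $\alpha_e/K$ proves (V2).

For part (b), let $t\in\mathcal T(\eta)^K$ be the grid point nearest $\lambda_j$. Then $|\langle\alpha,t-\lambda_j\rangle|\le\eta$ for every sign vector $\alpha$. By Lemma 2(i), $w_j$ lies in the intersection (8), which proves (V1). For any listed $t$, Lemma 2(ii) shows that a point of (8) satisfies the bound in (V2) with $\nu=5M^4\eta$ for all sign vectors. Convexity in $\alpha$ extends this bound to $[-1,1]^K$. ∎
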